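# Small Eigenvalues and Projection Vectors for Two-Dimensional Diffusion Problems with Arbitrary Contrasts in the Coefficients

Claude

*Autonomous unpublished manuscript*

Vuik, Segal, and Meijerink proved that, for a layered medium with two permeabilities and a sufficiently large contrast, the diagonally scaled finite element matrix has one very small eigenvalue for each enclosed permeable layer. We remove the assumptions on the layering, the number of permeabilities, and the contrast. Layers are replaced by compartments, whose isolation is measured by a leak rate. For every nonsingular, symmetric, diagonally dominant M-matrix with a planar graph, the $k$th eigenvalue of the scaled matrix equals, up to an absolute factor, the smallest possible maximum leak rate of $k$ disjoint compartments. Moreover, at most $k$ projection vectors, constant on the cores of suitable compartments and discrete harmonic elsewhere, are optimal for deflation up to an absolute factor among all choices of $k$ vectors. For the five-point discretization on square elements, both results extend to the zero-fill incomplete Cholesky preconditioner in any ordering. In three dimensions they hold with a factor polylogarithmic in the number of unknowns, and an absolute factor in the eigenvalue estimate is impossible. The proof gives the existence of the compartments, but no fast algorithm to find them.

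*Key Words:* porous media; diagonal scaling; incomplete Cholesky; deflation; discontinuous coefficients; capacity; planar graphs.

## 1. INTRODUCTION

The pressure in a sedimentary basin satisfies a diffusion equation whose coefficient, the permeability, varies over many orders of magnitude. A permeable body surrounded by tight rock exchanges fluid with its environment only slowly. After discretization and preconditioning, such a body produces a very small eigenvalue. This eigenvalue delays the conjugate gradient (CG) method and makes the residual a poor measure of the error.

Vuik, Segal, and Meijerink [22, Theorem 3.1] made this precise for straight, alternating layers of sand (permeability 1) and shale (permeability $\epsilon$). On a fixed two-dimensional mesh and for $\epsilon$ small enough, the diagonally scaled matrix has exactly $n$ eigenvalues of order $O(\epsilon)$, where $n$ is the number of enclosed sand layers. They proposed to deflate these eigenvalues with $n$ vectors, each equal to one in one sand layer, zero in the others, and harmonic in the shale. They left open the choice of such vectors in general configurations.

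For a general permeability field it is not even clear what should be counted. The permeability may take many values with no gap between them. Even with two values, one narrow channel can connect all sand layers while the small eigenvalues remain (Section 6).

In Section 2 we therefore define compartments and their leak rates. Let $\gamma_k$ be the smallest possible maximum leak rate of $k$ disjoint compartments, and let $\lambda_k$ be the $k$th eigenvalue of the diagonally scaled matrix. In Section 3 we prove that, for the two-dimensional discretization of [22],

$$\gamma_k/C\le\lambda_k\le2\gamma_k\qquad\text{for all }k. \tag{1}$$

The constant $C$ is independent of the permeability, the domain, the mesh size, and $k$. We obtain (1) from a stronger statement: at every threshold, every such medium has a sand and shale structure. The "sand" bodies leak slowly, the pressure equalizes quickly inside each of them, and the remaining "shale" drains quickly.

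In Section 4 we show that on square or cubic elements the zero-fill incomplete Cholesky (IC) preconditioner is spectrally equivalent to the diagonal, with absolute constants. In Section 5 we deduce that in two dimensions at most $k$ vectors of the type proposed in [22] do as well as $k$ exact eigenvectors, up to an absolute factor. No spectral gap is assumed. In three dimensions our factors are polylogarithmic in the number of unknowns. In Section 6 we recover the theorem of [22] and show that (1) fails in three dimensions.

The count of [22] was extended to more general regions and to the IC preconditioner in [23]. Related results for diagonal, Schwarz, and multilevel preconditioners are given in [1, 9, 25], and anisotropic inclusions have recently been treated in [24]. In these papers the material regions are given in advance, and the constants depend on their geometry or on the mesh. Deflation with prescribed subdomains is analyzed in [6, 20]. Coarse spaces made of local eigenvectors [8, 21] are robust for general coefficients, but their dimension is governed by local eigenproblems rather than by the number of small eigenvalues of the global matrix.

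The work closest to (1) comes from spectral graph theory. Miclo asked whether there are always $k$ disjointly supported vectors with Rayleigh quotients at most $C(k)\lambda_k$. Trees and cycles are treated in [4, 18]. Lee, Oveis Gharan, and Trevisan [14] proved this with $C(k)=O(k^6)$, and formulations in terms of capacities appear in [11]. For planar graphs, [14] obtains an absolute constant with $\lambda_{2k}$ in place of $\lambda_k$. That change of index loses the count in a layered problem, since $\lambda_{2n}$ lies beyond the gap.

Recently Li [15] proved that every graph has exactly $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$. Conductance, however, does not determine eigenvalues up to a constant factor, even in a homogeneous medium. To our knowledge, the estimate (1) with the same index and an absolute constant is new for planar graphs, as are the structure theorem and the optimality of the harmonic projection vectors.

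Several tools are borrowed. We follow [14] in cutting a vector-valued embedding by random partitions of a path metric. The truncation in Lemma 3.1 is due to Maz'ya [16], and our local length scale is modeled on the Fefferman–Phong stopping rule [5]. The step that avoids any loss in the index is to choose the embedding by a fixed point argument, instead of using the eigenvectors.

## 2. STATEMENT OF THE PROBLEM AND DEFINITION OF THE LEAK RATES

We consider $-\mathrm{div}(\sigma\nabla p)=0$ on a connected union of elements of a uniform square ($d=2$) or cubic ($d=3$) mesh of size $h$. In each element $Q$ the permeability is an arbitrary number $\sigma_Q>0$. The pressure is prescribed at a nonempty set of nodes, and the rest of the boundary has zero flux. As in [22], we use multilinear elements with the corners as integration points. The matrix $A$ then satisfies

$$f^{\mathrm T}Af=\sum_Q\kappa_Q\sum_{uv\text{ edge of }Q}(f_u-f_v)^2,\qquad \kappa_Q=2^{1-d}h^{d-2}\sigma_Q, \tag{2}$$

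where $f=0$ at the Dirichlet nodes.

Let $V$ be the set of the $m$ remaining nodes. We merge the Dirichlet nodes into one vertex $o$, put $\bar V=V\cup\{o\}$, and always set $f_o=0$. Then

$$a(f):=f^{\mathrm T}Af=\sum_{uv\text{ edge of }G}c_{uv}(f_u-f_v)^2,\qquad c_{uv}>0, \tag{3}$$

where $G$ is a connected graph on $\bar V$.

Section 3 uses only (3), so it applies to every nonsingular, symmetric, diagonally dominant M-matrix. We call $A$ *planar* if $G$ is planar after removal of $o$. This covers (2) with $d=2$. It also covers five-point schemes with arbitrary positive transmissibilities, and linear elements on nonobtuse triangles.

Let $D$ be the diagonal of $A$, with entries $D_v$. We write $\|f\|^2=\sum_vD_vf_v^2$ and $D(K)=\sum_{v\in K}D_v$, and use the same notation for sums of other weights. The eigenvalues of $D^{-1/2}AD^{-1/2}$ are $0<\lambda_1\le\dots\le\lambda_m\le2$. Inequalities between symmetric matrices refer to their quadratic forms.

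A *compartment* is a pair $(K,S)$ with $\emptyset\ne K\subset S\subset V$. We call $K$ its *core*. Its capacity and leak rate are

$$\mathrm{cap}(K,S)=\min\{a(f):f=1\text{ on }K,\ f=0\text{ outside }S\},\qquad \mathrm{leak}(K,S)=\frac{\mathrm{cap}(K,S)}{D(K)}.$$

The capacity is the flux out of $K$ under a unit pressure difference. The minimizer, called the *potential*, has values in $[0,1]$. We set $\mathrm{cap}(\emptyset,S)=0$. Compartments are *disjoint* if their sets $S$ are disjoint. For $1\le k\le m$ define

$$\gamma_k=\min\Big\{\max_{1\le i\le k}\mathrm{leak}(K_i,S_i):\ (K_1,S_1),\dots,(K_k,S_k)\text{ disjoint}\Big\}.$$

The compartment $(\{v\},\{v\})$ has leak rate 1, so $0<\gamma_k\le1$.

If vectors $f_i$ have disjoint supports, at most two of them vary along any edge. Hence

$$a\Big(\sum_if_i\Big)\le2\sum_ia(f_i). \tag{4}$$

Applied to multiples of the potentials, this and the min–max principle give the standard bound

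$$\lambda_k\le2\gamma_k. \tag{5}$$

With disjoint cores $K_1,\dots,K_n$ we associate the *projection vectors* of [22, Section 5]:

$$w_i=1\text{ on }K_i,\qquad w_i=0\text{ on the other cores},\qquad (Aw_i)_v=0\text{ outside the cores}. \tag{6}$$

They are uniquely determined and linearly independent.

Planarity enters through one property only. Give the edges of $G$ positive lengths, and consider the shortest path metric on $\bar V$. Let $\alpha\ge1$. A *$\Delta$-partition* is a random partition of $\bar V$ such that

- all parts have diameter at most $\Delta$;
- each vertex $v$ is *padded* with probability at least $1/2$, meaning that every vertex at distance less than $\Delta/\alpha$ from $v$ lies in the same part as $v$.

We fix $\alpha$ such that $\Delta$-partitions exist for all edge lengths and all $\Delta>0$.

By the theorem of Klein, Plotkin, and Rao [13], in the form stated in [14, Theorem 2.5], one can take $\alpha=O(j^2)$ if $G$ does not have the complete graph on $j$ vertices as a minor. For planar $A$ this holds with $j=6$, so $\alpha$ is an absolute constant. For an arbitrary graph one can take $\alpha=O(\log(m+1))$ [2, 3]. We put

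$$C_G=10^{18}\alpha^{10}.$$

No attempt is made to optimize this constant.

## 3. ANALYSIS OF THE DIAGONALLY SCALED MATRIX

Fix a threshold $0<\tau<1$. A compartment is *sealed* if its leak rate is at most $\tau$. A sealed compartment $(K,S)$ is *minimal* if $(K',S)$ is not sealed for any nonempty proper subset $K'$ of $K$. Every sealed compartment can be made minimal by shrinking its core.

The idea of the analysis is as follows. A collection of pressure fields defines a distance between nodes. If the fields have little energy, most nodes must lie close to the boundary or to a sealed compartment of small diameter. This yields estimates that hold on average over the collection. We then choose a collection concentrated on the worst fields for the estimates that it generates itself. For that choice the averaged estimates hold for every field.

We start with two properties of sealed compartments.

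LEMMA 3.1.

(i) *If $T\subset V$ contains the set $S$ of no sealed compartment, then $\tau\|g\|^2\le16a(g)$ for all $g\ge0$ that vanish outside $T$.*

(ii) *If $(K^j,S^j)$ is a nonempty finite family of minimal sealed compartments, then $(\bigcup K^j,\bigcup S^j)$ is sealed.*

*Proof.* (i) For integer $j$ let $g_j=\min\{(g-2^{j-1})_+,2^{j-1}\}$. The vector $g_j/2^{j-1}$ equals one on $\{g\ge2^j\}$ and vanishes outside $T$. Hence $a(g_j)\ge\tau4^{j-1}D(\{g\ge2^j\})$. Along an edge, the increments of the $g_j$ have the same sign and add up to the increment of $g$. Therefore

$$a(g)\ge\sum_ja(g_j)\ge\tau\sum_j4^{j-1}D(\{g\ge2^j\})\ge\tau\|g\|^2/16.$$

(ii) Put $\Phi(K,S)=\mathrm{cap}(K,S)-\tau D(K)$. Let $(K,S)$ be sealed and $(K',S')$ minimal sealed, with potentials $f$ and $f'$. The inequality $a(\max(f,f'))+a(\min(f,f'))\le a(f)+a(f')$ holds edge by edge. It gives

$$\Phi(K\cup K',S\cup S')+\Phi(K\cap K',S')\le\Phi(K,S)+\Phi(K',S').$$

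By minimality, $\Phi(K\cap K',S')\ge\Phi(K',S')$. Thus $\Phi(K\cup K',S\cup S')\le\Phi(K,S)\le0$, and induction completes the proof. ∎

### A local length scale

Let $\mathcal X$ be the set of symmetric positive semidefinite $m\times m$ matrices with trace one. For $X\in\mathcal X$ put

$$F=(I/m+X)^{1/2}A^{-1/2}.$$

The rows of $F$ are our collection of pressure fields. We denote its columns by $F_v$ and set $F_o=0$. For a quadratic form $q(f)=f^{\mathrm T}Hf$, let $q[F]$ be the sum of $q$ over the rows:

$$q[F]=\mathrm{tr}\big((I/m+X)A^{-1/2}HA^{-1/2}\big). \tag{7}$$

Give the edge $uv$ the Euclidean length $\ell_{uv}=|F_u-F_v|$. This is positive because $F$ is nonsingular. Let $\rho$ be the shortest path metric, so that $|F_u-F_v|\le\rho(u,v)$ for all $u,v$. Since $a[F]=2$, the numbers $\eta_u=\sum_vc_{uv}\ell_{uv}^2$ satisfy

$$\sum_{uv}c_{uv}\ell_{uv}^2=2,\qquad \sum_{u\in V}\eta_u\le4. \tag{8}$$

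Set $r(o)=0$. For $v\in V$ let

$$r(v)=\min\Big\{\max_{x\in S}\rho(v,x):\ (K,S)\text{ minimal sealed},\ v\in K\Big\},$$

with $\min\emptyset=\infty$. As $\tau<1$, a single node is not sealed, so $r(v)>0$. With $\theta=28\alpha^2$, define

$$s(u)=\min_{v\in\bar V}\big(r(v)+\rho(u,v)/\theta\big). \tag{9}$$

Then $s\le r$, $s(o)=0$, $0<s<\infty$ on $V$, and $|s(u)-s(v)|\le\rho(u,v)/\theta$.

A vertex $v$ attaining the minimum in (9) is called an *outlet* of $u$. For an outlet, $r(v)=s(u)-\rho(u,v)/\theta\le s(v)$. Consequently

$$r(v)=s(v)\le s(u),\qquad\rho(u,v)\le\theta s(u). \tag{10}$$

All outlets thus lie in $Z\cup\{o\}$, where $Z=\{v\in V:r(v)=s(v)\}$.

Finally, let $\rho^*$ be the shortest path metric for the edge lengths $\ell_{uv}/\max\{s(u),s(v)\}$. All $\Delta$-partitions below refer to $\rho^*$. The family of minimal sealed compartments does not depend on $X$. Therefore $\rho$, $s$, $\eta$, and $\rho^*$ are continuous in $X$, and so is each finite $r(v)$.

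LEMMA 3.2. *For every $X\in\mathcal X$ the following hold.*

(i) *If $u\in V$ and $\rho^*(u,v)\le\theta/2$, then $v\in V$ and $\rho(u,v)\le2s(u)\rho^*(u,v)$.*

(ii) *Every $v\in Z$ lies in the core of a minimal sealed compartment $(K^v,S^v)$ with $\rho^*(v,x)\le2$ for all $x\in S^v$.*

(iii) $\|s\|^2\le3200\,\alpha^2/\tau$.

*Proof.* (i) On an edge of rescaled length $b$, the smaller value of $s$ is at least $1-b/\theta$ times the larger one. Along a shortest $\rho^*$-path from $u$ to $v$, the product of these factors is at least $1-\rho^*(u,v)/\theta\ge1/2$. Thus $s(u)/2\le s\le2s(u)$ on the path, which gives both assertions.

(ii) Take a compartment attaining $r(v)=s(v)$. For $x\in S^v$, a shortest $\rho$-path from $v$ to $x$ has length at most $s(v)$. On this path $s\ge(1-1/\theta)s(v)\ge s(v)/2$.

(iii) Take a $\frac14$-partition. By (i), each part $T$ other than $\{o\}$ lies in $V$. Such a part contains no sealed compartment. Otherwise it would contain a minimal one, and by (i) a node $v$ of its core would satisfy $s(v)\le r(v)\le s(v)/2$.

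Lemma 3.1(i) therefore applies to

$$g_T(v)=s(v)\min\{1,4\alpha\rho^*(v,\bar V\setminus T)\}.$$

Along an edge $uv$ at most two of these vectors vary, each by at most $(1/\theta+4\alpha)\ell_{uv}\le5\alpha\ell_{uv}$. By (8), $\sum_Ta(g_T)\le100\alpha^2$. At the padded nodes of $T$ we have $g_T=s$. Taking expectations gives $\tau\|s\|^2/2\le1600\alpha^2$. ∎

### The choice of the pressure fields

Let $p(u,\cdot)$ be a probability distribution on $\bar V$ for each $u\in V$. Let $\mathcal P$ be a probability distribution on the partitions of $\bar V$. We call $(p,\mathcal P)$ *adapted* to $X$ if each $p(u,\cdot)$ is supported on the outlets of $u$, and $\mathcal P$ is a $(\theta/2)$-partition.

For any triple $(X,p,\mathcal P)$, adapted or not, define on $V$ the weights

$$\nu_v=\sum_{u\in V}D_up(u,v),\qquad\omega_v=D_v+\nu_v+\frac{\alpha^2\eta_v}{\tau s(v)^2}. \tag{11}$$

Put $\mathrm{Var}(f;T)=\min_b\sum_{v\in T\cap V}\omega_v(f_v-b)^2$, and define the quadratic forms

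$$q_1(f)=\sum_{u\in V,\,v\in\bar V}D_up(u,v)(f_u-f_v)^2,\qquad q_2(f)=\mathbb E_{\mathcal P}\sum_T\mathrm{Var}(f;T).$$

LEMMA 3.3. *Let $B=10^7\alpha^6$. There exist $X\in\mathcal X$ and a pair $(p,\mathcal P)$ adapted to $X$ such that*

$$q_1(f)+q_2(f)\le\frac B\tau\,a(f)\qquad\text{for all }f. \tag{12}$$

*Proof.* First let $(p,\mathcal P)$ be adapted to an arbitrary $X$. By (10), $q_1[F]\le\theta^2\|s\|^2$ and $\sum_v\nu_vs(v)^2\le\|s\|^2$.

In a part $T\subset V$ fix a node $z$. Lemma 3.2(i) gives $|F_v-F_z|\le\theta s(v)$ for all $v\in T$. Hence

$$q_2[F]\le\theta^2\sum_v\omega_vs(v)^2\le\theta^2\big(2\|s\|^2+4\alpha^2/\tau\big).$$

With Lemma 3.2(iii) we obtain

$$(q_1+q_2)[F]\le784\cdot9604\,\alpha^6/\tau\le B/\tau. \tag{13}$$

The set of all triples is a compact convex subset of a finite-dimensional space. Let $H$ be the matrix of $q_1+q_2$, and put $\hat H=A^{-1/2}HA^{-1/2}$. This matrix is positive semidefinite and depends continuously on the triple. To $(X,p,\mathcal P)$ assign the set of all $(X',p',\mathcal P')$ such that

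- $X'$ maximizes $\mathrm{tr}(X'\hat H)$ over $\mathcal X$;
- $(p',\mathcal P')$ is adapted to $X$.

This set is nonempty and convex.

The assignment has a closed graph. For $X'$ this follows from continuity. For adaptedness, note that each of the following conditions is closed in $X$: a given $v$ is an outlet of a given $u$; the parts of a given partition have diameter at most $\theta/2$; a given vertex is padded in a given partition. There are finitely many such conditions. So if $X_j\to X$, then for large $j$ every condition valid at $X_j$ is valid at $X$. Pairs adapted to $X_j$ are then adapted to $X$, and so are their limits.

By Kakutani's theorem [12], some triple belongs to its own image. For this triple $(p,\mathcal P)$ is adapted to $X$, and (7) and (13) give

$$\lambda_{\max}(\hat H)=\mathrm{tr}(X\hat H)\le(q_1+q_2)[F]\le B/\tau.$$

This is (12). ∎

From now on we fix this triple. We use $q_2$ through the following estimate. Let $\pi(u,v)\ge0$ be weights on $V\times V$ that vanish when $\rho^*(u,v)>13\alpha$, and whose row and column sums at each node $v$ are at most $\omega_v$. Then

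$$\sum_{u,v}\pi(u,v)(f_u-f_v)^2\le8q_2(f). \tag{14}$$

Indeed, the padding distance of $\mathcal P$ is $14\alpha$, so each pair with $\pi(u,v)>0$ lies in one part with probability at least $1/2$. Since $(f_u-f_v)^2\le2(f_u-b)^2+2(f_v-b)^2$, the pairs inside a part $T$ contribute at most $4\mathrm{Var}(f;T)$.

### The choice of the compartments

Call $u,v\in Z$ *linked* if $\rho^*(u,v)\le6$. A set $W\subset Z$ splits into classes, connected by chains of links within $W$. We call $W$ *admissible* if every class has $\rho^*$-diameter at most $7\alpha$. Subsets of admissible sets are admissible. So is the union of two admissible sets with no link between them.

Choose an admissible $W$ with $\nu(W)$ maximal, and let $W_1,\dots,W_n$ be its classes ($n=0$ is allowed). With the compartments of Lemma 3.2(ii), put

$$K_i=\bigcup_{v\in W_i}K^v,\qquad S_i=\bigcup_{v\in W_i}S^v,\qquad T_i=\{x:\rho^*(x,W_i)\le3\}.$$

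Then $W_i\subset K_i\subset S_i\subset T_i\subset V$. Different classes are more than 6 apart, so the $T_i$ are disjoint. Their diameters are at most $7\alpha+6\le13\alpha$. By Lemma 3.1(ii), the $(K_i,S_i)$ are disjoint sealed compartments.

*The pressure inside the compartments.* Take $\pi(u,v)=\omega_u\omega_v/\omega(T_i)$ for $u,v\in T_i$, and zero for all other pairs. The left side of (14) is then $2\sum_i\mathrm{Var}(f;T_i)$. Therefore

$$\sum_i\mathrm{Var}(f;T_i)\le\frac{4B}\tau\,a(f)\qquad\text{for all }f. \tag{15}$$

*The pressure outside the cores.* Let $W'$ be the set of nodes of $Z$ that are padded in a $7\alpha$-partition. Linked nodes of $W'$ lie in the same part, so $W'$ is admissible.

For $Y\subset Z$, let $\Gamma(Y)\supset Y$ be the set of nodes linked to a node of $Y$. The disjoint union $(W\setminus\Gamma(Y))\cup(W'\cap Y)$ is admissible. By maximality of $W$,

$$\nu(W\cap\Gamma(Y))\ge\mathbb E\,\nu(W'\cap Y)\ge\nu(Y)/2.$$

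This is Hall's condition for supplies $\nu_u/2$ on $Z$ and capacities $\nu_v$ on $W$. By the supply–demand theorem [7], there are weights $\pi(u,v)\ge0$ on the linked pairs in $Z\times W$ with

$$\sum_v\pi(u,v)=\nu_u/2,\qquad\sum_u\pi(u,v)\le\nu_v.$$

Suppose that $g$ vanishes on the cores, and hence on $W$. Since $\nu$ is supported on $Z$, (14) gives

$$\sum_u\nu_ug_u^2=2\sum_{u,v}\pi(u,v)(g_u-g_v)^2\le16q_2(g).$$

Now multiply $g_u^2\le2(g_u-g_v)^2+2g_v^2$ by $D_up(u,v)$ and sum. The result is

$$\|g\|^2\le2q_1(g)+32q_2(g)\le\frac{32B}\tau\,a(g). \tag{16}$$

*Approximation by the projection vectors.* Let $f$ be arbitrary, and let $b_i$ be its $\omega$-weighted mean on $T_i$. Define

$$\chi_i=\min\{1,(3-\rho^*(\cdot,W_i))_+\},\qquad\varphi_i=\chi_i\,(f-b_i),\qquad\varphi=\sum_i\varphi_i.$$

The function $\chi_i$ equals one on $S_i$ and vanishes outside $T_i$. By (15), $\|\varphi\|^2\le4Ba(f)/\tau$.

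On an edge $uv$ with $u\in T_i$ we have

$$\varphi_i(u)-\varphi_i(v)=(\chi_i(u)-\chi_i(v))(f_u-b_i)+\chi_i(v)(f_u-f_v),$$

and $|\chi_i(u)-\chi_i(v)|\le\ell_{uv}/s(u)$. Each edge meets at most two of the $T_i$. Thus (4), (11), and (15) give

$$a(\varphi)\le4\sum_i\sum_{u\in T_i}\frac{\eta_u}{s(u)^2}(f_u-b_i)^2+8a(f)\le(16B\alpha^{-2}+8)\,a(f).$$

The vector $g=f-\varphi-\sum_ib_iw_i$ vanishes on the cores. By (6) it is $A$-orthogonal to every $w_i$. Hence

$$a(g)\le a(f-\varphi)\le33B\alpha^{-2}a(f).$$

Using (16), we conclude that

$$\Big\|f-\sum_ib_iw_i\Big\|^2\le2\|g\|^2+2\|\varphi\|^2\le\frac{2112B^2\alpha^{-2}+8B}{\tau}\,a(f)\le\frac{C_G}\tau\,a(f). \tag{17}$$

*The eigenvalues.* If $n\ge1$, then (5) gives $\lambda_n\le2\tau$. If $n<m$, the span of the first $n+1$ eigenvectors of $D^{-1}A$ contains a nonzero $f$ that is $D$-orthogonal to all $w_i$. For this $f$ the left side of (17) is at least $\|f\|^2$. Therefore $\lambda_{n+1}\ge\tau/C_G$.

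Finally, given $k$, take any $\tau<\gamma_k$. There are no $k$ disjoint sealed compartments, so $n\le k-1$ and $\lambda_k\ge\tau/C_G$. Letting $\tau$ increase to $\gamma_k$, we arrive at the main result.

THEOREM 3.1. *Let $A$ have the form (3). For every $0<\tau<1$ there are $n\ge0$ disjoint compartments $(K_i,S_i)$ with the following properties:*

(i) $\mathrm{leak}(K_i,S_i)\le\tau$ *for every $i$;*

(ii) $\sum_i\min_b\sum_{v\in S_i}D_v(f_v-b)^2\le C_G\,a(f)/\tau$ *for every $f$;*

(iii) $\|f\|^2\le C_G\,a(f)/\tau$ *for every $f$ that vanishes on the cores;*

(iv) $\min_{b\in\mathbb R^n}\|f-\sum_ib_iw_i\|^2\le C_G\,a(f)/\tau$ *for every $f$, with $w_i$ as in (6).*

*The matrix $D^{-1/2}AD^{-1/2}$ has at least $n$ eigenvalues in $(0,2\tau]$ and at most $n$ in $(0,\tau/C_G)$. Moreover,*

$$\gamma_k/C_G\le\lambda_k\le2\gamma_k\qquad(1\le k\le m).$$

*If $A$ is planar, $C_G$ is an absolute constant. In general $C_G=O(\log^{10}(m+1))$, independently of the coefficients.*

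## 4. THE INCOMPLETE CHOLESKY PRECONDITIONER

In this section $A$ is the finite element matrix (2), with $d=2$ or $3$, and the nodes are numbered in any order. Let $M=LL^{\mathrm T}$ be its IC factorization without fill. So $L$ has the pattern of the lower triangle of $A$, and $M$ agrees with $A$ on the pattern of $A$. This factorization exists and has positive pivots [17].

THEOREM 4.1. *For the matrix (2), with any positive permeabilities and any ordering,*

$$D/20000\le M\le3D.$$

*Proof.* Let $-N$ be the strictly lower triangle of $A$. The mesh graph has no triangles, so

$$M=(\Lambda-N)\Lambda^{-1}(\Lambda-N)^{\mathrm T},\qquad\Lambda=\mathrm{diag}(\delta_v),\qquad\delta_v=D_v-\sum_{z<v}c_{zv}^2/\delta_z.$$

Here $c_{uv}=0$ for nonadjacent nodes. It follows that $M=A+R$, where $R$ has zero diagonal and

$$R_{uv}=\sum_{z<u,v}c_{zu}c_{zv}/\delta_z\ge0\qquad(u\ne v).$$

We claim that $\delta_v\ge\sum_{u>v}c_{uv}$. If this holds for all $z<v$, then $c_{zv}\le\delta_z$. Hence $\delta_v\ge D_v-\sum_{z<v}c_{zv}$, and the claim follows by induction. Row $u$ of $R$ therefore has sum at most $D_u$. Thus $R\le D$ and $M\le3D$.

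For the lower bound, note that $M^{-1}$ has nonnegative entries. By the Perron–Frobenius theorem, the minimum of $x^{\mathrm T}Mx$ subject to $\|x\|=1$ is attained at some $x\ge0$. Call this minimum $y^2$, with $y>0$. Since $x^{\mathrm T}Rx\ge0$, we have $a(x)\le y^2$.

In each element $Q$ we select a corner $z=z(Q)$. If $Q$ has a Dirichlet corner, we take that one, so $x_z=0$. Otherwise we take the first corner in the ordering, and let $u,v$ be two of its neighbors in $Q$. Let $\sum'$ denote summation over the elements of the second kind.

We have $\delta_z\le D_z$ and $\kappa_Q\le D_z$. Also, $c_{zu}c_{zv}$ is at least the sum of $\kappa_Q^2$ over the elements containing $z,u,v$. Therefore

$$y^2=a(x)+x^{\mathrm T}Rx\ge{\sum_Q}'\frac{\kappa_Q^2}{D_z}\big[(x_z-x_u)^2+(x_z-x_v)^2+2x_ux_v\big]\ge{\sum_Q}'\frac{\kappa_Q^2}{D_z}x_z^2,$$

because the bracket equals $x_z^2+(x_z-x_u-x_v)^2$. A node belongs to at most $2^d$ elements, so the Cauchy–Schwarz inequality gives

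$$\sum_Q\kappa_Qx_{z(Q)}^2\le2^{d/2}y.$$

Every corner $v$ of $Q$ is joined to $z(Q)$ by at most $d$ edges of $Q$. Hence $x_v^2$ is at most $2x_{z(Q)}^2$ plus $2d$ times the sum of the squared increments of $x$ over the edges of $Q$. As $D_v=d\sum_{Q\ni v}\kappa_Q$, we find

$$1=d\sum_Q\kappa_Q\sum_{v\in Q}x_v^2\le d\,2^{d+1}\big(2^{d/2}y+dy^2\big)\le136y+144y^2.$$

This forces $y>1/140$. ∎

The min–max principle now gives the following.

COROLLARY 4.1. *For the matrix (2), any ordering, and all $k$,*

$$\frac{\gamma_k}{3C_G}\le\frac{\lambda_k}3\le\lambda_k(M^{-1}A)\le20000\,\lambda_k\le40000\,\gamma_k.$$

## 5. PROJECTION VECTORS FOR THE DEFLATED ICCG METHOD

Let the columns of $U$ be linearly independent projection vectors, and put

$$P=I-U(U^{\mathrm T}AU)^{-1}(AU)^{\mathrm T}.$$

If there are no columns, $P=I$. The deflated method of [22] applies CG, with preconditioner $M$, to $P^{\mathrm T}Ax=P^{\mathrm T}b$. Its convergence is governed by the nonzero eigenvalues of $M^{-1}P^{\mathrm T}A$. We denote the smallest of these by $\mu(U,M)$.

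THEOREM 5.1. *Let $A$ have the form (3), and let $1\le k<m$. There are $n\le k$ disjoint compartments, with leak rates at most $\lambda_{k+1}/3$, for which $U=[w_1\dots w_n]$ has the following properties.*

(i) *With diagonal scaling, $\mu(U,D)\ge\lambda_{k+1}/(3C_G)$. Every $U'$ with at most $k$ columns has $\mu(U',D)\le\lambda_{k+1}$.*

(ii) *For the matrix (2) and the IC preconditioner, $\mu(U,M)\ge\lambda_{k+1}/(9C_G)$. Every $U'$ with at most $k$ columns has $\mu(U',M)\le20000\,\lambda_{k+1}$.*

(iii) *If $Av=\lambda_jDv$ and $\|v\|=1$, the squared $\|\cdot\|$-distance from $v$ to the range of $U$ is at most $3C_G\lambda_j/\lambda_{k+1}$. If $\lambda_{k+1}>3C_G\lambda_k$, then $n=k$.*

*Proof.* Apply Theorem 3.1 with $\tau=\lambda_{k+1}/3<1$. Since $2\tau<\lambda_{k+1}$, we have $n\le k$. Part (iii) follows from Theorem 3.1(iv) and the eigenvalue count.

Let $M$ be symmetric positive definite with $M\le\beta D$. The matrix $P^{\mathrm T}A$ is symmetric, its kernel is the range of $U$, and $x^{\mathrm T}P^{\mathrm T}Ax=a(Px)\le a(x)$. An eigenvector $x$ of $M^{-1}P^{\mathrm T}A$ with nonzero eigenvalue is $M$-orthogonal to the range of $U$. As $x-Px$ lies in that range,

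$$x^{\mathrm T}Mx=\min_b\,(Px-Ub)^{\mathrm T}M(Px-Ub)\le\frac{\beta C_G}\tau\,a(Px).$$

Thus $\mu(U,M)\ge\tau/(\beta C_G)$. We take $\beta=1$ in (i) and $\beta=3$ in (ii).

For any $U'$, the deflated matrix is bounded above by $A$ and has a kernel of dimension at most $k$. Therefore $\mu(U',M)\le\lambda_{k+1}(M^{-1}A)$. Together with Corollary 4.1 this gives the upper bounds. ∎

*Remark 5.1.* In (i) and (ii) the largest eigenvalue is bounded by an absolute constant. For the two-dimensional matrix (2), the usual CG estimate therefore shows that $O(\lambda_{k+1}^{-1/2}\log(2/\varepsilon))$ deflated iterations reduce the energy norm of the error by a factor $\varepsilon$. This is the same order as the bound for deflation with $k$ exact eigenvectors, and the implied constant is absolute.

## 6. EXAMPLES

*Sand and shale.* Let $d=2$ and $\sigma_Q\in\{1,\epsilon\}$, with $\epsilon\le1$. Group the sand elements into components connected through common nodes, and suppose that $n\ge1$ components contain no Dirichlet node. Take their node sets as $K_i=S_i$. Each edge leaving such a set has weight at most $\epsilon$, and $D_v\ge1$ on it. Hence $\gamma_n\le4\epsilon$.

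Now mark one node in each of these components. Among $n+1$ disjoint compartments there is one, $(K,S)$, that contains no marked node. Let $v\in K$ have the largest $D_v$. There is a path of at most $m$ edges from $v$ to a marked or Dirichlet node, with all weights at least $D_v/8$. If $v$ touches sand, we take the path inside its sand component; otherwise any simple path will do. It follows that $\mathrm{cap}(K,S)\ge D_v/(8m)$, so $\gamma_{n+1}\ge1/(8m^2)$.

By Theorem 3.1, on a fixed mesh exactly $n$ eigenvalues are $O(\epsilon)$. For straight layers this is Theorem 3.1 of [22].

*Pierced shale layers.* Take $2n+1$ alternating layers with sand and the Dirichlet boundary at the top. Let each layer have $J\times J$ elements, with $J$ even, and replace one vertical column of elements by sand. All sand is now connected to the Dirichlet boundary, so the count of enclosed components is zero.

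Use each of the $n$ buried sand layers as a core, with a test vector that falls linearly to zero in the middle of the adjacent shale layers. Its energy is at most $4(\epsilon J+1)/J$, while $D(K)\ge4J^2$. Hence

$$\lambda_n\le2\gamma_n\le2(\epsilon+J^{-1})J^{-2}.$$

For fixed $n$, small $\epsilon$, and large $J$, this is far below the order $J^{-2}$ of the smallest eigenvalue in a homogeneous medium. The leak rates detect these eigenvalues.

*A three-dimensional medium.* For general graphs some dependence on $k$ is known to be necessary [14, 19]. We realize this obstruction, which comes from the hypercube, by a permeability field.

Let $k\ge2$, and number the vertices of the $(k-1)$-dimensional hypercube by $1,\dots,J$, where $J=2^{k-1}$. Take unit elements with indices $(x,y,z)$, where $0\le x,y\le4J$ and $0\le z\le3$. The pressure is prescribed on the top face.

Body $i$ consists of the row $(\cdot,4i,0)$, the row $(4i,\cdot,2)$, and the element $(4i,4i,1)$. The bodies have $\sigma=1$ and share no nodes. For each hypercube edge $ij$ with $i<j$, the element $(4j,4i,1)$ has $\sigma=\epsilon$. It joins bodies $i$ and $j$ through opposite faces. All other elements have $\sigma=\epsilon^2$. As $\epsilon\to0$, the $D$-weights of the bodies tend to a common value $\beta$.

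Let $\mathcal E(\xi)=\sum_{ij}(\xi_i-\xi_j)^2$, summed over the hypercube edges. The vector equal to $\xi_i$ on body $i$ and zero elsewhere has energy $\epsilon\mathcal E(\xi)+O(\epsilon^2)|\xi|^2$. On the $k$-dimensional space of affine functions, $\mathcal E(\xi)\le2|\xi|^2$. Therefore

$$\lambda_k\le(2+o(1))\,\epsilon/\beta.$$

Suppose that $\gamma_k\le t\epsilon$ along a sequence $\epsilon\to0$. The normalized potentials are $k$ disjointly supported vectors $f$ with $\|f\|=1$ and $a(f)\le t\epsilon$. All edge weights are at least $\epsilon^2/4$, so $f_v^2=O(1/\epsilon)$. Nodes outside the bodies have $D_v=O(\epsilon^2)$, and so contribute $o(1)$ to $\|f\|^2$. On each body $f$ is bounded and varies by $O(\sqrt\epsilon)$.

Passing to a subsequence, we obtain $k$ disjointly supported vectors $\xi$ with $\beta|\xi|^2=1$ and $\mathcal E(\xi)\le t$. One of them is supported on at most $J/k$ vertices. For this vector, the logarithmic Sobolev inequality of Gross [10] and Jensen's inequality give

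$$\mathcal E(\xi)\ge\sum_i\xi_i^2\ln\frac{J\xi_i^2}{|\xi|^2}\ge|\xi|^2\ln k.$$

Hence $t\ge(\ln k)/\beta$, and

$$\liminf_{\epsilon\to0}\gamma_k/\lambda_k\ge\tfrac12\ln k.$$

So (1) cannot hold with an absolute constant in three dimensions.

## 7. CONCLUSIONS

The correspondence between small eigenvalues and isolated permeable bodies does not require layers, two materials, or a large contrast. For planar diffusion matrices of the form (3), each eigenvalue of the diagonally scaled matrix is determined up to an absolute factor by the leak rate $\gamma_k$ with the same index. Vectors that are constant on suitable cores and harmonic between them give a deflation space that is optimal up to an absolute factor. For the square-element discretization (2), the same holds with the zero-fill IC preconditioner in any ordering.

Three questions remain. The constants obtained here are much too large to predict actual iteration counts. The compartments come from a fixed point theorem and a combinatorial maximization, so a practical method needs a faster construction. Finally, the exponent in the three-dimensional bound $O(\log^{10}(m+1))$ is not claimed to be sharp.
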